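\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\dtv}{D_{\mathrm{TV}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Ergodic Inference without the Entropy Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ergodic inference scores an approximation $q$ of a target $\pi$ by how much one Markov transition changes the expected log target. Its main theorem (Zhang, 2018) asserts that a zero score implies $q=\pi$, provided that $q$ has at least the entropy of $\pi$. We show that this holds only when the centred log target is an eigenfunction of the kernel, and we determine the worst-case error of every kernel up to a universal factor. We then prove a convergence theorem with no entropy assumption. If the acceptance rule of a reversible kernel is allowed to vary, the same one-step score bounds the total variation distance linearly, and we identify the optimal constant. For random-walk Metropolis on a strongly log-concave target with condition number $\kappa$ in dimension $d$, this constant is $O(\kappa^{3/2}\sqrt d)$. For a Lipschitz model with $p$ parameters, $p+1$ random acceptance rules almost surely identify the target, while $p$ kernels need not.
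\end{abstract}

\section{Introduction}

Approximate inference needs a way to tell whether an approximation is correct. Variational inference (VI) has an objective for this purpose, but the objective involves the density of the approximation. Markov chain Monte Carlo (MCMC) needs no such density, but it has no comparable objective.

Ergodic inference \cite{zhang,zhl} aims to have both advantages. It moves samples from $q$ by one MCMC transition and uses the mean change of $\log\pi$ as a loss. The justification is the Ergodic Measure Convergence Theorem of Zhang \cite[Theorem 2]{zhang}: if the entropies satisfy $H(q)\ge H(\pi)$, then the loss is zero exactly when $q=\pi$.

This statement has a hypothesis that is hard to check, and it says nothing about a small positive loss. It also turns out to be false, already for Hamiltonian Monte Carlo (HMC) on a bivariate Gaussian. An improvement must therefore start with a correction. We find out exactly when the statement is true, and then obtain a stronger conclusion without the entropy hypothesis by varying the acceptance rule of the kernel. The contributions are as follows.
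\begin{itemize}
\item For any finite set of kernels, a necessary and sufficient condition for the original theorem, and matching bounds on the worst-case error at every loss level. (Section \ref{sec:fixed})
\item The main result: a linear bound on total variation by the one-step loss, with no entropy assumption and with the optimal constant, together with an estimate of that constant for random-walk Metropolis. (Sections \ref{sec:gates}, \ref{sec:main} and \ref{sec:rwm})
\item A version that uses $p+1$ random kernels for a model with $p$ parameters, and a proof that this number is optimal. (Section \ref{sec:random})
\item Guarantees for deep ergodic inference networks, and nearly matching bounds on the number of HMC steps that make the original loss reliable. (Section \ref{sec:dein})
\end{itemize}

\section{The Background}

\subsection{Distances and Entropy}

Throughout, $\pi=e^{-U}$ is a positive probability density on $\Real^d$ with $\Exp_\pi|U|<\infty$. We call $U$ the energy. We write $\dtv(q,\pi)=\sup_A|q(A)-\pi(A)|$ and $H(q)=-\int q\log q$, so that $H(\pi)=\Exp_\pi U$. For a density $q$ with $\Exp_q|U|<\infty$, the entropy is well defined in $[-\infty,\infty)$, and
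\begin{equation}\label{eq:kl}
\dkl(q\|\pi)=(\Exp_qU-\Exp_\pi U)-(H(q)-H(\pi)).
\end{equation}
We use Pinsker's inequality and the $\chi^2$ bound,
\begin{equation}\label{eq:pinsker}
2\dtv(q,\nu)^2\le\dkl(q\|\nu)\le\Exp_\nu(q/\nu-1)^2 .
\end{equation}
The target has \emph{condition number} $\kappa=M/m$ if $U$ is $m$-strongly convex and $\nabla U$ is $M$-Lipschitz. This is assumed only where stated.

\subsection{Markov Kernels and the Ergodic Loss}

For a Markov kernel $K$ that leaves $\pi$ invariant, put
\[
g_K(x)=\int (U(x)-U(y))\,K(x,dy),\qquad w_K(x)=\int |U(x)-U(y)|\,K(x,dy).
\]
Invariance gives $\Exp_\pi w_K<\infty$ and $\Exp_\pi g_K=0$. A density $q$ is \emph{admissible} if $\Exp_q(|U|+w_K)<\infty$ for each kernel under discussion. Every density bounded by a multiple of $\pi$ is admissible.

\begin{definition}[Ergodic Loss \cite{zhang}]
The signed loss and the ergodic loss of $q$ are
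\[
\ell_K(q)=\Exp_{qK}\log\pi-\Exp_q\log\pi=\Exp_qg_K,\qquad L_K(q)=|\ell_K(q)|.
\]
\end{definition}

Neither depends on the normalising constant of $\pi$. Two kernels serve as examples. Random-walk Metropolis (RWM) proposes $y\sim N(x,\sigma^2I)$ and accepts it with probability $\min\{1,e^{U(x)-U(y)}\}$. Exact HMC follows $\ddot x=-\nabla U(x)$ for a fixed time from a standard Gaussian velocity. Both are reversible with respect to $\pi$.

\section{Ergodic Inference with Fixed Kernels}\label{sec:fixed}

\subsection{Motivation}\label{sec:example}

Let $U(x)=(x_1^2+9x_2^2)/2+\text{const}$, and let $K$ be exact HMC with time $\arcsin(1/2)$. In the coordinates $z=(x_1,3x_2)$ the target is standard Gaussian, and one transition is
\[
(z_1,z_2)\mapsto\Big(\tfrac{\sqrt3}{2}z_1+\tfrac12\xi_1,\ \xi_2\Big),\qquad \xi\sim N(0,I).
\]
This chain is ergodic. Under $q$, let $z_1,z_2$ be independent centred Gaussians with variances $5/2$ and $5/8$. After one transition the variances are $17/8$ and $1$. Their sum is $25/8$ in both cases, whereas it is $2$ under $\pi$. Hence
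\[
L_K(q)=0,\qquad H(q)-H(\pi)=\log\tfrac54>0,\qquad \Exp_qU-\Exp_\pi U=\tfrac9{16}.
\]
This contradicts Theorems 1 and 2 of \cite{zhang}. Products of many copies have zero loss and $\dtv(q,\pi)$ arbitrarily close to $1$. The proof in \cite{zhang} fails where it applies to $qK$ an identity that is known only for $q$.

\subsection{The Theoretical Foundation}

Fix $\pi$-invariant kernels $K_1,\dots,K_n$, not necessarily reversible, and write $g=(g_{K_1},\dots,g_{K_n})$. For $\delta\ge0$, the worst error that the entropy assumption leaves undetected is
\[
\varepsilon(\delta)=\sup\Big\{\dtv(q,\pi):\ q\text{ admissible},\ H(q)\ge H(\pi),\ \max_iL_{K_i}(q)\le\delta\Big\}.
\]
The original theorem claims that $\varepsilon(0)=0$. The true value is governed by an $n$-dimensional convex problem,
\[
\Gamma(\delta)=\inf_{t\in\Real^n}\Big\{\delta\|t\|_1+\log\int e^{-t\cdot g(x)}dx\Big\}-H(\pi).
\]

\begin{theorem}[Fixed Kernel Error Theorem]\label{thm:fixed}
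For every $\delta\ge0$ we have $\Gamma(\delta)\in[0,\infty]$ and
\[
\tfrac12\min\big\{1,\sqrt{\Gamma(\delta)}\big\}\le\varepsilon(\delta)\le\min\big\{1,\sqrt{2\Gamma(\delta)}\big\}.
\]
Moreover, $\varepsilon(0)=0$ if and only if $u=U-\Exp_\pi U$ is almost everywhere a linear combination of $g_{K_1},\dots,g_{K_n}$. For a single kernel, this means $Ku=\lambda u$ for some $\lambda\ne1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $t$ with $Z=\int e^{-t\cdot g}<\infty$ and put $\nu=e^{-t\cdot g}/Z$. Each $q$ in the definition of $\varepsilon(\delta)$ satisfies
\[
0\le\dkl(q\|\nu)=-H(q)+t\cdot\Exp_qg+\log Z\le\delta\|t\|_1+\log Z-H(\pi).
\]
This applies to $q=\pi$ as well. Pinsker's inequality, the triangle inequality through $\nu$ and the infimum over $t$ give the upper bound.

\emph{Duality.} For $b\in\Real^n$ let
\[
v(b)=\sup\{H(q):q\text{ admissible},\ \|\Exp_qg-b\|_\infty\le\delta\}.
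\]
We claim that
\begin{equation}\label{eq:dual}
v(0)\ge H(\pi)+\Gamma(\delta).
\end{equation}
We may assume $v(0)<\infty$. The function $v$ is concave, and $\{v>-\infty\}=S+[-\delta,\delta]^n$, where $S$ is the convex set of vectors $\Exp_qg$ with $q$ admissible and of finite entropy.

The set $S$ contains $0$. Suppose that $t\cdot s\ge0$ for all $s\in S$. Taking $q=\pi(\cdot\mid A)$ for arbitrary $A$ shows that $t\cdot g\ge0$ almost everywhere. Since $\Exp_\pi g=0$, we get $t\cdot g=0$ almost everywhere, so $t$ vanishes on $S$. Thus $0$ is in the relative interior of $S$, and hence of $\{v>-\infty\}$.

A concave function that is finite at a relative interior point of its domain has a supergradient there \cite[Theorems 7.2 and 23.4]{rock}. So there is $t$ with $v(b)\le v(0)+t\cdot b$ for all $b$. Choosing $b=\Exp_qg-\delta\operatorname{sign}(t)$ gives
\[
H(q)-t\cdot\Exp_qg+\delta\|t\|_1\le v(0)
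\]
for every admissible $q$. Take $q\propto e^{-t\cdot g}\one_{B_R}$, where $B_R=\{|x|\le R,\ |U|+\sum_iw_{K_i}\le R\}$ and $R$ is large. The first two terms then add up to $\log\int_{B_R}e^{-t\cdot g}$. Letting $R\to\infty$ proves \eqref{eq:dual}.

\emph{Lower bound.} Let $0<s<\min\{1,\sqrt{\Gamma(\delta)}\}$. By \eqref{eq:dual}, some admissible $\nu$ has all losses at most $\delta$ and $H(\nu)\ge H(\pi)+s^2$. By Lyapunov's convexity theorem, the atomless vector measure $A\mapsto\int_A(1,g,\log\nu)\,d\nu$ has convex range. So some set $A$ carries exactly half of its total value. Put
\[
q_\pm=\big(1\pm s(\one_A-\one_{A^c})\big)\nu .
\]
These are admissible densities with the same losses as $\nu$. By \eqref{eq:pinsker},
\[
H(q_\pm)=-\Exp_{q_\pm}\log\nu-\dkl(q_\pm\|\nu)\ge H(\nu)-s^2\ge H(\pi).
\]
Since $\dtv(q_+,q_-)=s$, one of them is at distance at least $s/2$ from $\pi$.

\emph{The exact case.} If $u=t\cdot g$, then $\log\int e^{-t\cdot g}=H(\pi)$, so $\Gamma(0)=0$ and $\varepsilon(0)=0$. Otherwise $u$ also lies outside the span of $1,g_{K_1},\dots,g_{K_n}$, because $u$ and $g$ have mean zero. The Hahn--Banach theorem in $L^1(\pi)$ gives a bounded $f$ with $\Exp_\pi f=0$, $\Exp_\pi fg=0$ and $\Exp_\pi fu=1$. For small $s>0$, the density $q=(1+sf)\pi\ne\pi$ has zero losses. By \eqref{eq:kl} and \eqref{eq:pinsker}, it also has $H(q)-H(\pi)\ge s-s^2\Exp_\pi f^2>0$. The statement for a single kernel follows from $g_K=u-Ku$ and $u\neq0$.
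\end{proof}

\subsection{Technical Challenges}

Adding more RWM steps or more step sizes does not restore the original theorem.

\begin{proposition}\label{prop:fail}
Let $\nabla U$ be Lipschitz, and let $\sup_x\int|y-x|^2K_i(x,dy)<\infty$ for $i=1,\dots,n$. Then $\varepsilon(0)>0$.
\end{proposition}

\begin{proof}
Let $M$ be the Lipschitz constant. Insert $U(x+\xi)\le U(x)+\nabla U(x)\cdot\xi+M|\xi|^2/2$ into $\int e^{-U(x+\xi)}d\xi=1$. This gives $|\nabla U|^2\le2M(U+C)$ for a constant $C$. Hence $|g_{K_i}|\le C'(1+\sqrt{U+C})$. The set $\{U>R\}$ has positive measure for every $R$, so $u$ is not a linear combination of the $g_{K_i}$.
\end{proof}

Two tasks remain. A guarantee for all $q$ from such local moves needs an infinite family of kernels, which we introduce in Section \ref{sec:gates}. An algorithm must then be able to work with only a few of them, which is the subject of Section \ref{sec:random}.

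\section{Gated Transformations}\label{sec:gates}

\subsection{Gates and Markov Kernels}

From now on $K$ is reversible, so the measure $F(dx,dy)=\pi(dx)K(x,dy)$ is symmetric.

\begin{definition}[Gated Kernel]
A \emph{gate} is a measurable function $a:\Real^d\times\Real^d\to[0,1]$ with $a(x,y)=a(y,x)$. The kernel $K_a$ moves from $x$ in two steps:
\begin{enumerate}
\item Draw $y$ from $K(x,\cdot)$.
\item Return $y$ with probability $a(x,y)$, and return $x$ otherwise.
\end{enumerate}
\end{definition}

The measure $aF$ is symmetric, so $K_a$ is reversible. If $a\ge1/2$, then $K_a\ge K/2$, and $K_a$ inherits irreducibility and aperiodicity from $K$. Since $w_{K_a}\le w_K$, a density that is admissible for $K$ is admissible for every $K_a$.

For a probability measure $q$ with $\Exp_qw_K<\infty$, let $J_q$ be the average of the finite signed measure $(U(x)-U(y))\,q(dx)K(x,dy)$ and its image under $(x,y)\mapsto(y,x)$. A rejected move does not change the energy, and gates are symmetric. Therefore
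\begin{equation}\label{eq:flux}
\ell_{K_a}(q)=\int a\,dJ_q .
\end{equation}
If $q=h\pi$, the symmetry of $F$ gives
\begin{equation}\label{eq:density}
dJ_q=\tfrac12\,(h(x)-h(y))\,(U(x)-U(y))\,dF .
\end{equation}

\begin{definition}[Energy Conductance]
For measurable $A$, put
\[
\cC(A)=\int_{A\times A^c}|U(x)-U(y)|\,dF,\qquad
\Phi=\inf_{0<\pi(A)<1}\frac{\cC(A)}{\pi(A)\pi(A^c)} .
\]
The kernel $K$ is \emph{energy-irreducible} if $\cC(A)>0$ whenever $0<\pi(A)<1$.
\end{definition}

\subsection{Metropolis--Hastings and Hamiltonian Kernels}\label{sec:mh}

For a Metropolis--Hastings (MH) kernel, gating multiplies the acceptance probability by a symmetric factor. This freedom goes back to Hastings \cite{hastings}.

An MH kernel with an everywhere positive proposal density is energy-irreducible for every target. Indeed, $F$ then has a positive density off the diagonal. So $\cC(A)=0$ forces $U(x)=U(y)$ for almost all $(x,y)\in A\times A^c$. If $0<\pi(A)<1$, this makes $U$ constant almost everywhere, which is impossible on $\Real^d$.

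Any $\pi$-irreducible reversible kernel with $F\{x\ne y,\ U(x)=U(y)\}=0$ is also energy-irreducible, because $F(A\times A^c)>0$. This covers an irreducible HMC kernel whenever its proposed position has a density and the level sets of $U$ have measure zero.

\section{Gated Ergodic Loss}

\subsection{The Loss Function and Its Convergence}\label{sec:main}

\begin{definition}[Gated Ergodic Loss]
The gated loss is the range of the expected log target after one gated transition:
\[
\cL(q)=\sup_a\Exp_{qK_a}\log\pi-\inf_a\Exp_{qK_a}\log\pi .
\]
\end{definition}

The zero gate leaves $q$ unchanged, so $\sup_aL_{K_a}(q)\le\cL(q)\le2\sup_aL_{K_a}(q)$.

\begin{theorem}[Entropy-Free Convergence Theorem]\label{thm:main}
Let $K$ be reversible with respect to $\pi$.
\begin{enumerate}
\item[(i)] Every admissible $q$ satisfies
\[
\Phi\,\dtv(q,\pi)\le\cL(q)\le\int w_K\,|q-\pi| ,
\]
and $\Phi$ is the largest constant for which the first inequality holds.
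\item[(ii)] The target is the only admissible $q$ with $\cL(q)=0$ if and only if $K$ is energy-irreducible.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=q/\pi$ and $A_t=\{h>t\}$. The density in \eqref{eq:density} is symmetric, so the indicators of the sets where it is positive and where it is negative are gates. By \eqref{eq:flux} they attain the supremum and the infimum in $\cL$. Using $|h(x)-h(y)|=\int_0^\infty|\one_{A_t}(x)-\one_{A_t}(y)|\,dt$, we obtain
\begin{equation}\label{eq:coarea}
\cL(q)=\frac12\int|h(x)-h(y)|\,|U(x)-U(y)|\,dF=\int_0^\infty\cC(A_t)\,dt .
\end{equation}
The same formula for $|h(x)-h(y)|$ and Jensen's inequality give
\begin{equation}\label{eq:gini}
\int_0^\infty\pi(A_t)\pi(A_t^c)\,dt=\frac12\iint|h(x)-h(y)|\,\pi(dx)\pi(dy)\ge\frac12\Exp_\pi|h-1|=\dtv(q,\pi).
\end{equation}
Together these prove the first inequality in (i). The second follows from \eqref{eq:coarea}, the bound $|h(x)-h(y)|\le|h(x)-1|+|h(y)-1|$ and the symmetry of $F$.

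For $q=\pi(\cdot\mid A)$ we have $\cL(q)=\cC(A)/\pi(A)$ and $\dtv(q,\pi)=\pi(A^c)$. This shows that $\Phi$ is optimal and that energy-irreducibility is necessary in (ii). Conversely, let $K$ be energy-irreducible and $\cL(q)=0$. By \eqref{eq:coarea}, $\pi(A_t)\in\{0,1\}$ for almost all $t$. Then \eqref{eq:gini} gives $q=\pi$.
\end{proof}

\subsection{Strongly Log-Concave Targets}\label{sec:rwm}

A bound on the ordinary conductance does not by itself bound $\Phi$, because the moves across a cut might hardly change the energy. The next proof excludes this for every cut, including cuts near the mode and far in the tails.

\begin{theorem}[Convergence Rate for RWM]\label{thm:rwm}
Let $\pi$ have condition number $\kappa=M/m$, and let $K$ be RWM with $\sigma^2=1/(Md)$. There is a universal constant $C$ such that every admissible $q$ satisfies
\[
\dtv(q,\pi)\le C\,\kappa^{3/2}\sqrt d\ \sup_aL_{K_a}(q).
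\]
Neither the exponent of $\kappa$ nor that of $d$ can be lowered.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to estimate $\Phi$. Rescale space so that $\sigma=1$, $M=1/d$ and $m=1/(\kappa d)$. Let $\gamma$ be the standard Gaussian density, and put
\[
\psi(s)=s\min\{1,e^{-s}\},\qquad k(x,y)=\gamma(y-x)\,|\psi(U(y)-U(x))| .
\]
Then $\cC(A)=\int_A\pi(x)\int_{A^c}k(x,y)\,dy\,dx$, and $\pi(x)k(x,y)$ is symmetric.

\emph{Step 1: nearby points share moves that change the energy.} We show that, for a universal $c_1>0$,
\begin{equation}\label{eq:overlap}
\int\min\{k(x,y),k(x',y)\}\,dy\ge\beta:=c_1/\kappa\qquad\text{whenever }|x-x'|\le1 .
\end{equation}
By symmetry assume $U(x)\ge U(x')$. Choose orthonormal coordinates in which $\nabla U(x)=Ge_1$ with $G\ge0$, and in which $v=x-x'$ has $v_i=0$ for $i\ge3$. Convexity gives
\[
0\le U(x)-U(x')\le G .
\]
Write $y=x+\xi$ and $\xi'=(\xi_3,\dots,\xi_d)$. Consider the sets
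\[
E_\pm=\{2\le\pm\xi_1\le3,\quad|\xi_2|\le1,\quad(d-2)/2\le|\xi'|^2\le2(d-2)\},
\]
where conditions on absent coordinates are omitted if $d\le2$. The Gaussian probability of the last condition is positive for each $d\ge3$ and tends to $1$. So $\gamma(E_\pm)\ge c_0$ for a universal $c_0>0$.

On $E_\pm$ we have $d/2\le|\xi|^2\le10d$ and $|\xi\cdot v|\le\sqrt{10}$. Hence
\[
\gamma(y-x')=\gamma(\xi)e^{-\xi\cdot v-|v|^2/2}\ge e^{-4}\gamma(\xi),
\]
and strong convexity and smoothness give
\[
G\xi_1+\frac1{4\kappa}\le U(y)-U(x)\le G\xi_1+5 .
\]
If $G\ge6$, we use downhill moves. On $E_-$,
\[
U(y)-U(x)\le U(y)-U(x')\le-2G+5+G\le-1 .
\]
If $G<6$, we use uphill moves. On $E_+$,
\[
\frac1{4\kappa}\le U(y)-U(x)\le U(y)-U(x')\le3G+5+G\le29 .
\]
In either case, $|\psi|\ge e^{-29}/(4\kappa)$ at both energy differences on the chosen set. This proves \eqref{eq:overlap} with $c_1=c_0e^{-33}/4$.

\emph{Step 2: isoperimetry.} Given $A$, let
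\[
A_1=\Big\{x\in A:\int_{A^c}k(x,y)\,dy<\frac\beta2\Big\},\qquad
A_2=\Big\{x\in A^c:\int_Ak(x,y)\,dy<\frac\beta2\Big\},
\]
and let $A_3$ be the rest of $\Real^d$. By \eqref{eq:overlap}, the distance between $A_1$ and $A_2$ is at least $1$. Also
\[
2\cC(A)=\cC(A)+\cC(A^c)\ge\beta\,\pi(A_3)/2 .
\]
If $\pi(A_1)\le\pi(A)/2$ or $\pi(A_2)\le\pi(A^c)/2$, then $\pi(A_3)\ge\pi(A)\pi(A^c)/2$. Otherwise we use the inequality of Cousins and Vempala \cite[Theorem 4.4]{cv}: for an $m$-strongly log-concave $\pi$ and any partition into three sets,
\[
\pi(A_3)\ge(\log2)\sqrt m\,\operatorname{dist}(A_1,A_2)\,\pi(A_1)\pi(A_2).
\]
Since $m\le1$, both cases give $\pi(A_3)\ge\frac14(\log2)\sqrt m\,\pi(A)\pi(A^c)$. Therefore
\[
\Phi\ge\frac{\log2}{16}\,\beta\sqrt m=\frac{c_1\log2}{16\,\kappa^{3/2}\sqrt d}.
\]

\emph{Step 3: the exponents.} In the same units take $U=m|x|^2/2+\text{const}$, which satisfies the hypotheses, and $A=\{x_1>0\}$. Let $X\sim\pi$ and $\xi\sim\gamma$ be independent. A proposal leaves $A$ only if $0<X_1\le|\xi_1|$. Given $\xi$, this event has probability at most $\sqrt m|\xi_1|$ and is independent of $X_2,\dots,X_d$. On it,
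\[
|U(X+\xi)-U(X)|\le\tfrac32m|\xi|^2+m\Big|\sum_{i\ge2}X_i\xi_i\Big| .
\]
Taking expectations gives $\Phi\le4\cC(A)\le C'(m^{3/2}d+m\sqrt{d-1})$. This is $O(d^{-1/2})$ when $\kappa=1$, and $O(\kappa^{-3/2})$ when $d=1$. The optimality in Theorem \ref{thm:main}(i) completes the proof.
\end{proof}

\begin{remark}
In \cite{zhang} the ergodic loss stands in for the ideal loss $\dtv(qK,q)$. For RWM, the ideal loss obeys no bound like Theorem \ref{thm:rwm}. Indeed, $q=N^{-1}\sum_{j=0}^{N-1}q_0K^j$ has $\dtv(qK,q)\le1/N$, while $\dtv(q,\pi)\to1$ as a Gaussian $q_0$ is translated to infinity.
\end{remark}

\subsection{Estimating the Loss with Random Gates}\label{sec:random}

To decide whether $q=\pi$, no search over gates is needed. Let $(b_j,c_j)_{j\ge1}$ enumerate $\mathbb{Q}^{2d}\times\mathbb{Q}$, and put
\[
f_j(x,y)=\frac{\cos(b_j\cdot(x,y)+c_j)+\cos(b_j\cdot(y,x)+c_j)}{2(1+|b_j|)} .
\]

\begin{definition}[Random Gate]
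For independent $\omega_1,\omega_2,\dots$, uniform on $[-1,1]$, let
\[
a_\omega=\frac34+\frac14\sum_{j\ge1}2^{-j}\omega_jf_j .
\]
\end{definition}

This gate is $1$-Lipschitz and takes values in $[1/2,1]$. To simulate it exactly, draw $j$ with probability $2^{-j}$ and keep the move with probability $(3+\omega_jf_j(x,y))/4$. Each $\omega_j$ is drawn when first needed and then stored.

Let $0<\alpha\le1$. A family $\{q_\phi:\phi\in\Theta\}$ with $\Theta\subseteq\Real^p$ is \emph{$\alpha$-regular} if every point of $\Theta$ has a neighbourhood in $\Theta$ and a constant $B$ such that
\begin{equation}\label{eq:regular}
|\ell_{K_a}(q_\phi)-\ell_{K_a}(q_{\phi'})|\le B|\phi-\phi'|^\alpha
\end{equation}
for all $\phi,\phi'$ in that neighbourhood and all $1$-Lipschitz gates $a$.

\begin{theorem}[Finite Kernel Convergence Theorem]\label{thm:random}
Let $K$ be reversible and energy-irreducible, and let $\{q_\phi\}$ be an $\alpha$-regular family of admissible densities with $p$ parameters. Let $K_1,\dots,K_n$ be obtained from $K$ with independent random gates, where $n>p/\alpha$. Then almost surely, for all $\phi\in\Theta$ simultaneously,
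\[
L_{K_1}(q_\phi)=\dots=L_{K_n}(q_\phi)=0\quad\Longleftrightarrow\quad\dtv(q_\phi,\pi)=0 .
\]
For $\alpha=1$ the number $n=p+1$ is optimal: there is a $1$-regular family with $p$ parameters for which the equivalence fails with any $p$ invariant kernels.
\end{theorem}

\begin{proof}
All losses vanish at $\pi$. Let $q_\phi\ne\pi$. Then $J_{q_\phi}\ne0$ by Theorem \ref{thm:main}(ii) and \eqref{eq:flux}. A finite symmetric signed measure that annihilates every $f_j$ has zero Fourier transform, by continuity, and is therefore zero. So $\int f_j\,dJ_{q_\phi}\ne0$ for some $j$.

Cover $\Theta$ by countably many bounded sets $\Theta_0\subseteq\Theta$ on which \eqref{eq:regular} holds. It suffices to show that, for integers $j,l\ge1$, the set
\[
\Theta_{j,l}=\Big\{\phi\in\Theta_0:\Big|\int f_j\,dJ_{q_\phi}\Big|\ge1/l\Big\}
\]
almost surely contains no common zero of the $n$ losses.

Fix $\phi\in\Theta_{j,l}$ and condition on all coordinates of $\omega$ except $\omega_j$. By \eqref{eq:flux}, the signed loss with gate $a_\omega$ is then uniform on an interval of length at least $2^{-j-1}/l$. Independence of the gates gives
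\[
\mathbf{P}\Big(\max_iL_{K_i}(q_\phi)\le s\Big)\le(2^{j+2}ls)^n .
\]
For small $r$, choose $O(r^{-p})$ points of $\Theta_{j,l}$ that form an $r$-net of it. If $\Theta_{j,l}$ contains a common zero, then all $n$ losses are at most $Br^\alpha$ at some point of the net. The latter event has probability $O(r^{n\alpha-p})$, which tends to $0$ with $r$.

For optimality, choose functions $u_0,\dots,u_p$, linearly independent in $L^1(\pi)$, with $\Exp_\pi u_i=0$ and $\sum_iu_i^2\le1$. For unit vectors $\theta\in\Real^{p+1}$ put $q_\theta=(1+\sum_i\theta_iu_i)\pi\ne\pi$. Parametrise the sphere minus one pole by $\Real^p$, using the inverse stereographic projection. This map is Lipschitz, and $|\ell_{K_a}(q_\theta)-\ell_{K_a}(q_{\theta'})|\le|\theta-\theta'|\,\Exp_\pi w_K$, so the family is $1$-regular. The signed loss of any invariant kernel is linear in $\theta$. Any $p$ such losses therefore vanish at a pair of antipodal points, and at least one of these belongs to the family.
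\end{proof}

\begin{remark}
Apply the theorem to a family with one member. It shows that the single loss $\Exp_\omega L_{K_{a_\omega}}(q)^2$ vanishes, among all admissible densities, only at $\pi$. This loss has a simple unbiased estimator. Draw $\omega$, move two independent samples of $q$ independently by $K_{a_\omega}$, and multiply the two changes in energy.
\end{remark}

\section{Deep Ergodic Inference Model}\label{sec:dein}

A deep ergodic inference network (DEIN) \cite{zhang} produces a sample $T_\phi(r)$ by passing noise $r\sim\mu$ through an initial layer and several MCMC layers. The law $q_\phi$ of the sample usually has no computable density.

\subsection{Identification and Optimisation}

\begin{proposition}\label{prop:dein}
Let $\nabla U$ be Lipschitz, and let $K$ be RWM with any step size. Suppose that $\phi\mapsto T_\phi$ is locally $\alpha$-H\"older from $\Theta\subseteq\Real^p$ to $L^2(\mu)$. Then the almost sure equivalence of Theorem \ref{thm:random} holds for $n>p/\alpha$, even if the laws $q_\phi$ have no densities.
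\end{proposition}

\begin{proof}
We have $|U(x)|+w_K(x)\le C(1+|x|^2)$, so all losses are defined. With $\psi$ as above and $\xi\sim N(0,\sigma^2I)$,
\[
g_{K_a}(x)=-\Exp_\xi\big[a(x,x+\xi)\,\psi(U(x+\xi)-U(x))\big].
\]
The function $\psi$ is $1$-Lipschitz and $\psi(0)=0$. Its argument is $M|\xi|$-Lipschitz in $x$, and is at most $C(1+|x|)(|\xi|+|\xi|^2)$ in absolute value. Hence $|g_{K_a}(x)-g_{K_a}(x')|\le C'(1+|x|)|x-x'|$ for all $1$-Lipschitz gates. Taking $x=T_\phi(r)$ and $x'=T_{\phi'}(r)$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:regular}.

The proof of Theorem \ref{thm:random} used densities only to deduce $q=\pi$ from $J_q=0$. Suppose $J_q=0$. Then the measure $|U(x)-U(y)|\,q(dx)K(x,dy)$ is symmetric. Its second marginal has a Lebesgue density, and so does its first marginal $w_Kq$. Since $w_K>0$ everywhere, $q$ has a density, and Theorem \ref{thm:main}(ii) applies.
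\end{proof}

For example, take an affine Gaussian initial layer followed by leapfrog layers without MH correction. Let $\phi$ consist of the affine map and the step sizes. Each substep has the form $(x,v)\mapsto(x+\eta v,v)$ or $(x,v)\mapsto(x,v-\eta\nabla U(x))$. By induction, $|T_\phi(r)-T_{\phi'}(r)|\le C(1+|r|)|\phi-\phi'|$ on bounded parameter sets. So $p+1$ random kernels suffice, with no convexity assumption.

DEINs are trained to increase the expected log target. Section \ref{sec:example} shows that a fixed extra layer can fail to increase it even though $\Exp_q\log\pi<\Exp_\pi\log\pi$. A layer with a trainable gate does not have this defect.

\begin{proposition}\label{prop:improve}
Let $K$ be an MH kernel with an everywhere positive proposal density. If $q\ne\pi$ is admissible and $\Exp_q\log\pi\le\Exp_\pi\log\pi$, then $\Exp_{qK_a}\log\pi>\Exp_q\log\pi$ for some gate $a$.
\end{proposition}

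\begin{proof}
Suppose not. By \eqref{eq:flux} and \eqref{eq:density}, $(h(x)-h(y))(U(x)-U(y))\le0$ for almost all $(x,y)$. The integral of this product under $\pi\otimes\pi$ is $2(\Exp_qU-\Exp_\pi U)\ge0$, so the product vanishes almost everywhere. Then $\cL(q)=0$, contrary to Theorem \ref{thm:main}(ii) and Section \ref{sec:mh}.
\end{proof}

\subsection{Convergence with Deep Kernels}

One can also keep the original loss and the entropy assumption, and test $q$ with many transitions. The following bounds show that accuracy $\epsilon$ needs a depth of order $\kappa\log(d/\epsilon)$, up to a factor $\kappa$ inside the logarithm.

\begin{theorem}[Depth of the Original Loss]\label{thm:depth}
Let $\pi$ have condition number $\kappa=M/m$, and let $K$ consist of $N\ge1$ steps of exact HMC with time $1/(2\sqrt M)$.
\begin{enumerate}
\item[(i)] If $N\ge16\kappa\log(4\kappa)$, then every admissible $q$ with $H(q)\ge H(\pi)$ satisfies
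\[
\dkl(q\|\pi)\le2L_K(q)+4\kappa d\,e^{-N/(16\kappa)} .
\]
\item[(ii)] For $\kappa\ge4$ and even $d$, there is a Gaussian target with $\varepsilon(0)\ge\frac12\min\{1,\sqrt d\,e^{-N/(2\kappa)}/24\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $D=\dkl(q\|\pi)$ and $\rho^2=e^{-N/(16\kappa)}\le1/(4\kappa)$. By \eqref{eq:kl},
\[
D\le L_K(q)+\Exp_{qK}U-\Exp_\pi U<\infty .
\]
Chen and Vempala \cite[Lemma 6]{chen} show that one HMC step with a shared velocity multiplies squared distances by at most $1-1/(16\kappa)$. Talagrand's inequality for $m$-strongly log-concave targets \cite{ov} bounds the Wasserstein distance by $W_2(q,\pi)^2\le2D/m$. Thus $W:=W_2(qK,\pi)\le\rho\sqrt{2D/m}$.

Integration by parts gives $\Exp_\pi|\nabla U|^2\le Md$. Expanding $U$ along an optimal coupling of $\pi$ and $qK$, we get
\[
\Exp_{qK}U-\Exp_\pi U\le\sqrt{Md}\,W+\tfrac M2W^2\le\rho\sqrt{2\kappa dD}+\kappa\rho^2D\le2\kappa d\rho^2+\tfrac12D .
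\]
Combining the two displays proves (i).

(ii) Let the precision matrix have eigenvalues $m$ and $M$, each with multiplicity $d/2$. In standardised coordinates, $g_K=\frac12\sum_i\lambda_i(z_i^2-1)$. Here $\lambda_i$ equals $\lambda_-=1-\cos^{2N}(1/(2\sqrt\kappa))$ on half of the coordinates and $\lambda_+=1-\cos^{2N}(1/2)$ on the others. A Gaussian integral gives
\[
\Gamma(0)=\inf_{t>0}\frac12\sum_i\big(t\lambda_i-1-\log(t\lambda_i)\big)
=-\frac d4\log\Big(1-\frac{(\lambda_+-\lambda_-)^2}{(\lambda_++\lambda_-)^2}\Big)
\ge\frac d{16}(\lambda_+-\lambda_-)^2 .
\]
Since $\cos^2(1/2)\le\frac56\cos^2(1/4)$ and $\kappa\ge4$,
\[
\lambda_+-\lambda_-\ge\frac16\cos^{2N}\Big(\frac1{2\sqrt\kappa}\Big)\ge\frac16\Big(1-\frac1{4\kappa}\Big)^N\ge\frac16e^{-N/(2\kappa)} .
\]
Now apply Theorem \ref{thm:fixed}.
\end{proof}

\subsection{Comparison Overview}

The table sets the guarantees side by side. Each uses only the mean change of $\log\pi$.

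\begin{center}
\begin{tabular}{|l|c|c|l|}
\hline
Test kernels & Steps & Entropy assumption & Guarantee\\ \hline
One fixed kernel \cite{zhang} & $1$ & Yes & Exact only if $Ku=\lambda u$\\ \hline
Deep exact HMC & $O(\kappa\log(\kappa d/\epsilon))$ & Yes & $\dkl\le2L_K+\epsilon$\\ \hline
All gates & $1$ & No & $\Phi\,\dtv\le\cL$\\ \hline
$p+1$ random gates & $1$ & No & Exact on $1$-regular models\\ \hline
\end{tabular}
\end{center}

\section{Related Works}

The ergodic loss, the entropy assumption and DEINs come from Zhang \cite{zhang} and Zhang and Hern\'andez-Lobato \cite{zhl}. Campbell et al.\ \cite{campbell} tune HMC with the expected log target, and add a Stein discrepancy to keep the initial distribution wide enough. Ruiz and Titsias \cite{ruiz} obtain a valid divergence by comparing $q$ with its MCMC refinement, but their objective evaluates $\log q$. We know of no earlier correction of the convergence theorem in \cite{zhang}.

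Matsui Smola \cite{smola} proves that finitely many diagnostics in a reproducing kernel Hilbert space cannot certify convergence, and bounds the undetected error under a source condition. Under an entropy assumption certification is sometimes possible, and Theorem \ref{thm:fixed} says when. Its upper bound is the classical maximum entropy argument \cite{csiszar}; see \cite{tian} for a recent finite-dimensional version. The lower bound shows that this argument is tight for every target and every finite set of kernels.

The gated loss is a Stein discrepancy in the general sense of Gorham and Mackey \cite{gm}. Kernel Stein discrepancies control weak convergence under conditions on the target \cite{gm17}, and there are versions without gradients \cite{fisher}. Jayakumar et al.\ \cite{jay} study the $L^1$ violation of detailed balance for discrete chains, as a measure of metastability. Equation \eqref{eq:coarea} shows that the ergodic loss measures an energy-weighted form of this quantity once the acceptance rule varies. The passage from sets to functions is the usual co-area argument behind Cheeger inequalities \cite{ls}. Step 2 of Theorem \ref{thm:rwm} is the conductance method of Lov\'asz and Simonovits \cite{lovasz}, which was applied to RWM in \cite{dwivedi,alpw}. The additional ingredient here is the weighted overlap bound \eqref{eq:overlap}.

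Random test functions that almost surely detect a fixed alternative were used by Jitkrittum et al.\ \cite{fssd}. The covering argument in Theorem \ref{thm:random} is taken from the theory of prevalent embeddings \cite{sauer}. Related dimension counts appear in the finite witness theorem \cite{amir} and in the identification of models by random features \cite{wss}. In our setting the features must be ergodic losses of valid MCMC kernels, and Theorem \ref{thm:main} shows that these are rich enough.

\section{Summary}

The convergence theorem of ergodic inference holds for a fixed kernel exactly when the centred energy is an eigenfunction with eigenvalue different from $1$. In general its error is determined, up to a universal factor, by the entropy gap $\Gamma$. Varying the acceptance rule removes the entropy assumption and gives a linear total variation bound with an optimal constant. That bound involves a supremum over gates, which we do not claim can be estimated efficiently in high dimension. Random gates give losses that are easy to estimate and that identify the target, but we have not proved a rate for them. The optimal joint dependence on $\kappa$ and $d$ in Theorem \ref{thm:rwm} also remains open.

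\end{document}
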